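\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eb}{\bar{\epsilon}}

\begin{document}
\title{A Uniform Single-Letter Approximation for Capacities of Runlength-Limited Binary-Input Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary-input discrete memoryless channel $W$, of capacity $C_W>0$, used without feedback under the $(d,k)$-runlength-limited constraint, with $2\le d<k\le\infty$. We give a single-letter expression that is within an absolute constant factor of the constrained capacity for all such $W$, $d$ and $k$. Its relative error is $O(1/\log(2+\min\{d,k-d\}/C_W))$, uniformly in all parameters. This determines, up to a constant factor, the ratio of the capacity to the dynamic programming lower bound of Rameshwar and Kashyap. For the binary symmetric channel the ratio is bounded. For the binary erasure channel with erasure probability $\epsilon$ and $k=d+1$, it equals $\log_2\min\{d,1/(1-\epsilon)\}+O(1)$. In the latter case, if $\epsilon\to1$ with $d\ge1/(1-\epsilon)$, then inputs with i.i.d.\ runlengths achieve asymptotically at most half the capacity. The absolute constants are not optimized.
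\end{abstract}

\section{Introduction}

Runlength-limited (RLL) sequences are used in recording systems to keep successive pulses neither too close together nor too far apart \cite{ISW}. The capacity of the $(d,k)$-RLL constraint is classical, and so is that of a discrete memoryless channel (DMC). When the constraint is placed at the input of the DMC, however, only a multi-letter formula is available in general.

Rameshwar and Kashyap \cite{RK} bounded this capacity from below by a reverse directed information rate, which they maximized by dynamic programming (DP). For the binary erasure channel (BEC), their bound is the noiseless capacity times $1-\epsilon$. For the binary symmetric channel (BSC) with $k<\infty$, it coincides with a bound of Zehavi and Wolf \cite{ZW}; see also \cite{SK}. Other lower bounds are evaluated numerically for a given channel and constraint \cite{Arnold,GBAA}, and duality gives upper bounds that are very close to these for some small constraints \cite{Thangaraj,Huleihel}. For a fixed constraint, expansions are known at low noise \cite{HanMarcus,JS,LiHan} and at high noise \cite{Pfister,Ordentlich}. To our knowledge, no single-letter expression has been shown to approximate the capacity uniformly over constraints and channels.

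In this paper, we give such an expression for all binary-input DMCs and all $2\le d<k\le\infty$. It is always correct to within an absolute constant factor. It is also asymptotically exact when the unconstrained capacity tends to zero, or when $d$ and $k-d$ both grow, however the other parameters behave. As a result, we find how far the DP bound can be improved: by a bounded factor on the BSC, and by a factor as large as $\log_2d+O(1)$ on the BEC. It is suggested in \cite{RK} that the bound be strengthened by restoring the forward directed information of the DP-optimal input. We show that on the BEC with $k=d+1$ this can still miss half of the capacity.

Our lower bound applies the reverse directed information argument of \cite{RK} to blocks of many runs, instead of to single symbols. Within a block, the runlengths are strongly correlated, so that the position of a pulse becomes uncertain almost as quickly as the constraint allows. The input law adapts a construction of H\"aggstr\"om and Mossel \cite{HM} of the ``unpredictable paths'' introduced in \cite{BPP}. Arias-Castro et al.\ \cite{ACHZ} combined such paths with a second moment computation to hide a path in Gaussian noise. For a general DMC that second moment can be arbitrarily large, and we treat the strongly informative outputs separately. The matching upper bound gives the receiver the pulse positions at a coarse resolution.

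Section~\ref{sec:prelim} sets up the model and recalls the DP bound. The main results are stated in Section~\ref{sec:results}, and the input law is constructed in Section~\ref{sec:blocks}. Section~\ref{sec:examples} specializes the results to the BEC and the BSC. Section~\ref{sec:proofs} contains the remaining proofs, and Section~\ref{sec:conc} lists some open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
Information is measured in nats, $h_b$ is the binary entropy function, and $\bar a=1-a$. The letter $K$ stands for a positive absolute constant, whose value may change from one occurrence to the next. The constants implicit in $O(\cdot)$ are absolute as well, and $A\asymp B$ means $A/K\le B\le KA$. We write $\E[Z;E]$ for the expectation of $Z$ times the indicator of the event $E$.

\subsection{Channel Model}
Let $W$ be a DMC with input alphabet $\{0,1\}$, a finite output alphabet, and output distributions $W_0\neq W_1$. Let $\iota(a)$ be its mutual information when the input equals $1$ with probability $a$, and let $C_W=\max_a\iota(a)$.

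A binary sequence obeys the $(d,k)$-RLL constraint if successive $1$s have at least $d$ zeros between them, and no run of zeros is longer than $k$. We call a $1$ a \emph{pulse}. As in \cite{RK}, the initial state is known: we imagine a pulse at position $0$. The $t$-th pulse is then at position
\[
t(d+1)+\gamma_t,\qquad\text{where }\gamma_0=0\text{ and }0\le\gamma_t-\gamma_{t-1}\le k-d .
\]
We call the integer sequence $(\gamma_t)$ the \emph{offset path}. The capacity is
\[
C=\lim_{N\to\infty}\frac1N\max I(X^N;Y^N),
\]
where the maximum is over distributions on constrained sequences. Unless stated otherwise, $2\le d<k\le\infty$.

\subsection{The DP Bound}
For $k=\infty$, let $R=\max_a\iota(a)/(ad+1)$. For $k<\infty$, let
\begin{equation}\label{eq:R}
R=\max_{a_d,\ldots,a_{k-1}\in[0,1]}\frac{\sum_{i=d}^{k}\pi_i\,\iota(a_i)}{d+\sum_{i=d}^{k}\pi_i},\qquad\text{where }a_k=1\text{ and }\pi_i=\prod_{j=d}^{i-1}\bar a_j .
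\end{equation}
These are the lower bounds on $C$ obtained in \cite[Sec.~V]{RK} for the BSC and the BEC, written here for a general $W$. The underlying input sends a pulse with probability $a_i$ after $i$ consecutive zeros, so its runlengths are i.i.d. For $k=d+1$, \eqref{eq:R} gives
\begin{equation}\label{eq:Rnarrow}
\frac{C_W}{d+2}\le R\le\frac{C_W}{d+1}.
\end{equation}

\subsection{Information per Pulse}
\begin{definition}
For real $M\ge1$, let $\phi(M)=M\,\iota(1/M)$. For $M>1$, let $\delta(M)=\phi(M)/\ln M$.
\end{definition}

Thus $\phi(M)$ is the information per pulse when pulses occupy a fraction $1/M$ of the positions. Its limit as $M\to\infty$ is the capacity per unit cost \cite{Verdu}. For the BEC and large $M$, $\delta(M)$ is close to the probability that a pulse is received.

\begin{lemma}\label{lem:phi}
The function $\phi$ is concave and nondecreasing, $\phi(M)\le1+\ln M$, and $\delta$ is nonincreasing. Consequently, on $[3,\infty)$, we have $\delta(M)<2$, the function $M\delta(M)$ is nondecreasing, and $\iota(1/M)$ is nonincreasing.
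\end{lemma}

The last assertion is known \cite{MR}. We prove the lemma in Section~\ref{sec:proofs}.

We also need the following observation. Suppose that an input $X$ always has exactly $T\ge1$ pulses, all lying in a fixed set $U$ of positions. Since the channel is memoryless and $\iota$ is concave,
\begin{equation}\label{eq:support}
I(X;Y)\le\sum_{i\in U}\iota\bigl(\Pr[X_i=1]\bigr)\le|U|\,\iota(T/|U|)=T\phi(|U|/T).
\end{equation}

\section{Main Results}\label{sec:results}

Set
\[
\mu=\min\bigl\{k-d,\ \lceil d/\ln d\rceil\bigr\},
\]
and note that $\sqrt{\min\{d,k-d\}}\le\mu\le d+1$. Let $M_*$ be the least integer $M\in[3,d]$ for which
\begin{equation}\label{eq:Mstar}
M\delta(M)\ge\mu,\qquad\text{that is,}\qquad M^2\iota(1/M)\ge\mu\ln M ,
\end{equation}
and let $M_*=d+1$ if there is no such integer. Our single-letter expression is
\[
F=\frac{\phi(M_*)}{d+1}=\frac{M_*\,\iota(1/M_*)}{d+1}.
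\]

\begin{theorem}\label{thm:main}
For every binary-input DMC with $C_W>0$, and all $2\le d<k\le\infty$, we have $C\asymp F$ and
\[
\left|\frac CF-1\right|\le\frac{K}{\ln\Theta},\qquad\text{where }\Theta=2+\frac{\min\{d,k-d\}}{C_W}.
\]
\end{theorem}

Condition \eqref{eq:Mstar} has a simple interpretation. If each pulse has $M$ plausible positions, the receiver learns about one position in every $1/\delta(M)$ pulses. Over that many pulses, the transmitter can spread the offset across $\mu/\delta(M)$ values without lowering the pulse rate appreciably. The two numbers $M$ and $\mu/\delta(M)$ balance at $M_*$.

\begin{remark}
The order of the error term cannot be improved for this $F$. Take the noiseless channel, fix $m=k-d$, and let $d\to\infty$. Then $(d+1)C\to\ln(m+1)$, whereas $(d+1)F=\ln m+1+o(1)$ as $m\to\infty$.
\end{remark}

Theorem~\ref{thm:main} rests on the following pair of bounds.

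\begin{theorem}\label{thm:lower}
Let $m\le k-d$ be a positive integer, let $n\in\{1,2,4,\ldots\}$, and put $M=mn$. If $2\le M\le d$ and $n\delta(M)<2$, then
\[
C\ge\frac{\phi(M)}{d+1+m}\left(1-\frac K{\ln M}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
We have $C\le\iota(1/(d+1))$, and also
\[
C\le\sup_{0<s\le k-d}\ \inf_{L\in\{1,2,\ldots\}}\ \frac{\phi(2L+s)+2s/L}{d+1+s},
\]
where $s$ ranges over real numbers.
\end{theorem}

The first inequality of Theorem~\ref{thm:upper} is the standard bound in terms of the density of pulses. Next, we compare the capacity with the DP bound.

\begin{theorem}\label{thm:ratio}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac CR\asymp\frac{\phi(M_*)}{\phi(\mu+1)},\qquad\text{and}\qquad\sup_W\frac CR\asymp\frac{\ln d}{\ln(\mu+1)}.
\]
\end{theorem}

\begin{remark}
In the excluded cases $d\le1$, the definition of $R$ gives $R\ge C_W/3$ (take $a_{d+1}=1$ in \eqref{eq:R}). Hence $C\le 3R$ there.
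\end{remark}

The four theorems are proved in Section~\ref{sec:proofs}. In Section~\ref{sec:examples}, we obtain the following for the two channels of \cite{RK}, again for $d\ge2$.
\begin{itemize}
\item For the BEC($\epsilon$) with $\epsilon<1$,
\[
C=\frac{\eb}{d+1}\Bigl(\ln\min\Bigl\{d,\frac\mu\eb\Bigr\}+O(1)\Bigr),\qquad\text{while}\qquad R=\frac{\eb}{d+1}\bigl(\ln\mu+O(1)\bigr).
\]
\item For the BEC($\epsilon$) with $k=d+1$, if $\epsilon\to1$ and $d\ge1/\eb$, then no input with i.i.d.\ runlengths has information rate above $(\frac12+o(1))C$.
\item For the BSC($p$) with $p\neq\frac12$, the ratio $C/R$ is bounded by an absolute constant. For $k=d+1$, it tends to $4$ as $d\to\infty$ and $p\to\frac12$, at any relative speed.
\end{itemize}

\section{Inputs Built from Blocks of Runs}\label{sec:blocks}

\subsection{Reduction to One Block}
Let $\gamma=(\gamma_1,\ldots,\gamma_n)$ be a random offset path with $\gamma_n\le d$. Let $\mathbf Y=(Y_{t,u}:1\le t\le n,\ 0\le u\le d)$ be an array whose entries are independent given $\gamma$, with $Y_{t,u}\sim W_1$ if $u=\gamma_t$, and $Y_{t,u}\sim W_0$ otherwise.

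\begin{lemma}\label{lem:block}
If $\gamma_n\le w$ always, for an integer $w\le d$, then
\[
C\ge\frac{I(\gamma;\mathbf Y)}{n(d+1)+w}.
\]
\end{lemma}

\begin{proof}
Concatenate independent copies $\gamma^{(1)},\gamma^{(2)},\ldots$ of $\gamma$, each measured from the last pulse of the preceding copy. Given the first $j-1$ copies, the position $P$ of their last pulse is known. The positions $P+t(d+1)+u$, for $1\le t\le n$ and $0\le u\le d$, are distinct. They contain the pulses of the $j$-th copy and no others, since later pulses occur at or after $P+(n+1)(d+1)$. The outputs at these positions therefore form the array $\mathbf Y$ for $\gamma^{(j)}$.

For $j\le B$, all these positions are at most $N=B(n(d+1)+w)+d$. Hence
\[
I(X^N;Y^N)\ge\sum_{j=1}^BI\bigl(\gamma^{(j)};Y^N\mid\gamma^{(1)},\ldots,\gamma^{(j-1)}\bigr)\ge B\,I(\gamma;\mathbf Y).
\]
Divide by $N$ and let $B\to\infty$.
\end{proof}

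\subsection{The Law of the Offset Path}
Let $m$, $n$ and $M=mn$ be as in Theorem~\ref{thm:lower}. A \emph{dyadic interval} is an interval $Q=[i2^h,(i+1)2^h)\subseteq[0,n)$, with integers $i,h\ge0$. Following the idea of \cite{HM}, we add up independent velocities, one for each dyadic interval. We put most of the weight on the longest intervals. Let the variables $b_Q$ be independent and uniform on $[0,1]$, and set
\begin{equation}\label{eq:path}
\Gamma(t)=\frac m7\sum_Q\Bigl(\frac{|Q|}n\Bigr)^{1/4}b_Q\,\bigl|Q\cap[0,t)\bigr|,\qquad\gamma_t=\lfloor\Gamma(t)\rfloor,
\end{equation}
where $|\cdot|$ denotes length. Since $\sum_{j\ge0}2^{-j/4}<7$, the slope of $\Gamma$ lies in $[0,m]$. So $\gamma$ is an offset path, with $\gamma_n\le M$.

\begin{lemma}\label{lem:path}
Let $\psi(g)=\frac{80}M(n/g)^{5/4}$ for $g>0$. For all integers $0=t_0<t_1<\cdots<t_r\le n$ and $u_1,\ldots,u_r$,
\[
\Pr[\gamma_{t_i}=u_i\text{ for }1\le i\le r]\le\prod_{i=1}^r\psi(t_i-t_{i-1}).
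\]
\end{lemma}

\begin{proof}
Each $[t_{i-1},t_i)$ contains a dyadic interval $Q_i$ with $|Q_i|>(t_i-t_{i-1})/4$. Condition on all the variables $b_Q$ other than $b_{Q_1},\ldots,b_{Q_r}$. The increments $\Gamma(t_i)-\Gamma(t_{i-1})$ are then independent, and the $i$-th is uniform on an interval of length $\frac M7(|Q_i|/n)^{5/4}$. The event in question confines each increment to a fixed interval of length $2$. The claim follows, as $14\cdot4^{5/4}<80$.
\end{proof}

\section{Erasure and Symmetric Channels}\label{sec:examples}

We begin with the BEC, whose capacity we determine to within a constant number of nats per received pulse.

\begin{theorem}\label{thm:BEC}
For the BEC($\epsilon$) with $0\le\epsilon<1$, and $2\le d<k\le\infty$,
\[
C=\frac{\eb}{d+1}\Bigl(\ln\min\Bigl\{d,\frac\mu\eb\Bigr\}+O(1)\Bigr),\qquad R=\frac{\eb}{d+1}\bigl(\ln\mu+O(1)\bigr).
\]
If $k=d+1$, then $C/R=\log_2\min\{d,1/\eb\}+O(1)$.
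\end{theorem}

\begin{proof}
Here $\iota(a)=\eb h_b(a)$, so
\begin{equation}\label{eq:phiBEC}
\eb\ln M\le\phi(M)\le\eb(1+\ln M).
\end{equation}
Thus $\eb\le\delta(M)\le2\eb$ for $M\ge3$, and $M_*\asymp\min\{d,\mu/\eb\}$. In particular, $\ln M_*\le K\ln\Theta$, so Theorem~\ref{thm:main} gives $|C-F|\le K\eb/(d+1)$. This proves the formula for $C$.

By \cite[Sec.~V]{RK}, $R$ is $\eb$ times the noiseless capacity. The formula for $R$ therefore follows from the formula for $C$ at $\epsilon=0$. The last assertion follows from \eqref{eq:Rnarrow}, with $\mu=1$ and $C_W=\eb\ln2$.
\end{proof}

For $k<\infty$, every time-invariant Markov input on the constraint graph has i.i.d.\ runlengths. The next theorem bounds the full information rate of such inputs, including the forward term that the DP bound discards.

\begin{theorem}\label{thm:iid}
For the BEC($\epsilon$) with $0\le\epsilon<1$, and $2\le d<k<\infty$, every input with i.i.d.\ runlengths satisfies
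\[
\limsup_{N\to\infty}\frac1NI(X^N;Y^N)\le\frac{\eb}{d+1}\Bigl(\ln\frac{k-d}{\sqrt{\eb}}+K\Bigr).
\]
If $k=d+1$, $\epsilon\to1$ and $d\ge1/\eb$, then the right-hand side is $(\frac12+o(1))C$.
\end{theorem}

\begin{proof}
Put $n=\lceil1/\eb\rceil$, $L=(k-d)\sqrt n$ and $v=\E\gamma_1$. Let $T$ be the least multiple of $n$ with $T\ge N/(d+1)$. The sequence consisting of the first $T$ pulses, padded with zeros to length $T(k+1)$, extends $X^N$. It suffices to bound the information carried by this sequence.

For $1\le j\le T/n$, let $z_j^-$ and $z_j^+$ be the minimum and maximum of $\gamma_t-vt$ over $(j-1)n\le t\le jn$, and let $\rho_j=z_j^+-z_j^-$. Each step of $\gamma$ has variance at most $(k-d)^2/4$, so Doob's $L^2$ inequality gives $\E\rho_j\le2L$.

Reveal the integers $c_j^\pm=\lfloor z_j^\pm/L\rfloor$ to the receiver. With $c_0^\pm=\rho_0=0$, we have $|c_j^\pm-c_{j-1}^\pm|\le1+(\rho_{j-1}+\rho_j)/L$, which has mean at most $5$. The revealed integers therefore have total entropy at most $KT/n$. They confine each pulse of the $j$-th group to at most $\rho_j+3L$ positions, and hence all the pulses to a set $U$ with $\E|U|\le5LT$.

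By \eqref{eq:support} and the concavity of $\phi$, we get $I(X^N;Y^N)\le T(K/n+\phi(5L))$. Now use \eqref{eq:phiBEC} for the first claim, and Theorem~\ref{thm:BEC} for the second.
\end{proof}

We turn to the BSC.

\begin{theorem}\label{thm:BSC}
For the BSC($p$) with $p\ne\frac12$, and $2\le d<k\le\infty$, we have $C\le KR$. If $k=d+1$, then $C/R\to4$ along any sequence of parameters with $d\to\infty$ and $p\to\frac12$.
\end{theorem}

\begin{proof}
Let $\theta=|1-2p|$. If $\theta<1$, then $4\theta^2\le-\iota''(a)\le4\theta^2/(1-\theta^2)$ for all $a$. Since $\iota(0)=\iota(1)=0$, this gives
\begin{equation}\label{eq:phiBSC}
2\theta^2\Bigl(1-\frac1M\Bigr)\le\phi(M)\le\frac{2\theta^2}{1-\theta^2}\Bigl(1-\frac1M\Bigr).
\end{equation}
Take $M=3(\mu+1)^2$. If $M_*\le M$, then Lemma~\ref{lem:phi} gives $\phi(M_*)\le\delta(\mu+1)\ln M\le4\phi(\mu+1)$. Otherwise $M$ violates \eqref{eq:Mstar}, and
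\[
2C_W=\phi(2)\le\phi(M)<\frac{\mu\ln M}M\le\frac\mu{\sqrt M}<\frac1{\sqrt3}.
\]
Then $\theta$ is bounded away from $1$, and \eqref{eq:phiBSC} gives $\phi(M_*)\le K\phi(\mu+1)$. In both cases, Theorem~\ref{thm:ratio} yields $C\le KR$.

Now let $k=d+1$. By \eqref{eq:Mstar}, $M_*\ge\min\{d+1,C_W^{-1/2}\}$, so both $M_*$ and $\Theta$ tend to infinity. Theorem~\ref{thm:main} and \eqref{eq:phiBSC} give $(d+1)C\sim2\theta^2$. By \eqref{eq:Rnarrow}, $(d+1)R\sim C_W\sim\theta^2/2$.
\end{proof}

\begin{remark}
If the constraint is fixed and the noise limit is taken first, then $C\sim\iota(1/(d+1))$, in line with the high-noise expansions of \cite{Pfister}. The factors $4$ and $\log_2d$ can already be read off from that limit. The theorems above hold for any order of limits. For example, on the BEC with $k=d+1$, neither $R$ nor $\iota(1/(d+1))$ has the order of $C$ when $1\ll\ln(1/\eb)\ll\ln d$.
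\end{remark}

\section{Proofs}\label{sec:proofs}

When all entries of $W$ are positive, let $\ell(y)=W_1(y)/W_0(y)$, and let $\E_0$ and $\E_1$ denote expectation under $W_0$ and $W_1$. For $M>1$, the definition of mutual information gives
\begin{equation}\label{eq:f}
\phi(M)=\E_0f(\ell),\qquad f(x)=x\ln x-(M-1+x)\ln\frac{M-1+x}M .
\end{equation}
Here
\[
f'(x)=\ln\frac{Mx}{M-1+x},\qquad f''(x)=\frac{M-1}{x(M-1+x)} .
\]
As $f(1)=f'(1)=0$, the function $f$ is convex and nonnegative.

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The function $\iota$ is concave with $\iota(0)=0$, so $M\iota(1/M)$ is concave and nondecreasing. Also, $\phi(M)\le Mh_b(1/M)\le1+\ln M$.

To show that $\delta$ is nonincreasing, we may assume by continuity that $W$ has positive entries. Differentiating \eqref{eq:f} in $M$ gives
\[
M\phi'(M)=\E_0\tilde f(\ell),\qquad\tilde f(x)=x-1-M\ln\frac{M-1+x}M .
\]
Put $z=\tilde f'(x)=(x-1)/(M-1+x)$, so that $z<1$. Then
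\[
f'(x)-\tilde f'(x)\ln M=\ln\bigl(1+(M-1)z\bigr)-z\ln M .
\]
The right-hand side is concave in $z$ and vanishes at $z=0$ and $z=1$. It thus has the sign of $z$, which is the sign of $x-1$. Since $f(1)=\tilde f(1)=0$, we conclude that $f\ge\tilde f\ln M$. Therefore $\phi(M)\ge M\phi'(M)\ln M$, that is, $\delta'(M)\le0$.

The remaining claims hold because $\ln 3>1$ and $M/\ln M$ increases on $[3,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\phi=\phi(M)$ and $\delta=\delta(M)$, and let $\gamma$ be given by \eqref{eq:path}. By Lemma~\ref{lem:block} with $w=M$, it suffices to prove that
\begin{equation}\label{eq:goal}
I(\gamma;\mathbf Y)\ge n(\phi-K\delta).
\end{equation}
For bounded $M$, this is trivial if $K$ is large enough. So we may assume that $M$ exceeds a large absolute constant, and in particular that $M\ge256$. Both sides of \eqref{eq:goal} are continuous in $W$, and the hypothesis $n\delta<2$ is strict. So we may also assume that $W$ has positive entries.

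\emph{Step 1: strong and weak outputs.} Call an output $y$ \emph{strong} if $\ell(y)>\sqrt M$, and \emph{weak} otherwise. Let $q$ be the probability of a strong output under $W_1$. The tangent to $f$ at $M^{1/4}$ shows that, for $x>\sqrt M$,
\[
f(x)\ge(x-M^{1/4})\ln(M^{1/4}/2)\ge\frac{x\ln M}{16}.
\]
On $(0,\sqrt M]$ we have $f''\ge1/(2\sqrt M)$, and hence $f(x)\ge(x-1)^2/(4\sqrt M)$. By \eqref{eq:f},
\begin{equation}\label{eq:q}
q=\E_0[\ell;\text{strong}]\le16\delta,\qquad\E_0[(\ell-1)^2;\text{weak}]\le4\sqrt M\phi .
\end{equation}
Let $\kappa=\E_1[\ell\mid\text{weak}]$, so that $\kappa\le\sqrt M$. Since $\E_0[\ell-1;\text{weak}]=-\E_0[\ell-1;\text{strong}]\le0$, we have
\[
(1-q)(\kappa-1)=\E_0[\ell(\ell-1);\text{weak}]\le4\sqrt M\phi .
\]
Also, $q(\kappa-1)\le16\sqrt M\delta\le16\sqrt M\phi$. Adding the two bounds gives $\kappa\le1+\beta$, where $\beta=20\sqrt M\phi$.

\emph{Step 2: averaging out the weak outputs.} Let $\ell_t=\ell(Y_{t,\gamma_t})$. These variables are i.i.d.\ and independent of $\gamma$. Let $\gamma'$ be an independent copy of $\gamma$, and let $\E'$ average over $\gamma'$ alone. Then
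\begin{equation}\label{eq:IZ}
I(\gamma;\mathbf Y)=n\E_1\ln\ell-\E\ln Z,\qquad Z=\E'\prod_{t=1}^n\ell(Y_{t,\gamma'_t}).
\end{equation}
Let $A=\{t:\ell_t>\sqrt M\}$, and let $\mathcal F$ be the $\sigma$-field generated by $\gamma$, $A$ and $(\ell_t)_{t\in A}$. Given $\mathcal F$, the entries of $\mathbf Y$ are independent. The conditional mean of $\ell(Y_{t,u})$ is $1$ if $u\ne\gamma_t$. If $u=\gamma_t$, it is $\ell_t$ for $t\in A$, and $\kappa$ for $t\notin A$.

Put $w_t=\ell_t$ for $t\in A$, and $w_t=\beta$ otherwise. Expanding the product below and applying Lemma~\ref{lem:path} to $\gamma'$, we obtain
\begin{equation}\label{eq:expand}
\E[Z\mid\mathcal F]\le\E'\prod_{t=1}^n\bigl(1+w_t\mathbf 1\{\gamma'_t=\gamma_t\}\bigr)\le\sum_{S=\{t_1<\cdots<t_r\}}\ \prod_{i=1}^rw_{t_i}\psi(t_i-t_{i-1}),
\end{equation}
where $S$ runs over all subsets of $\{1,\ldots,n\}$, and $t_0=0$.

\emph{Step 3: summing the expansion.} Let $\Psi=\sum_{g\ge1}\psi(g)$ and $\sigma=5\beta\Psi$. Since $n\le M$, we have $\Psi\le400n^{5/4}/M\le400nM^{-3/4}$. As $M$ is large,
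\begin{equation}\label{eq:sigma}
\sigma\le K\,n\delta\,M^{-1/4}\ln M\le\frac{n\delta}4\le\frac12 .
\end{equation}
If $g=g'+g''$, then one of $g',g''$ is at least $g/2$. So convolution on the positive integers satisfies
\[
(\psi*\psi)(g)\le2\Psi\psi(g/2)\le5\Psi\psi(g),
\]
and by induction $\psi^{*(j+1)}\le(5\Psi)^j\psi$.

In \eqref{eq:expand}, fix $S\cap A$ and sum over $S\setminus A$. Consider two consecutive elements of $\{0\}\cup(S\cap A)$, at distance $g$. The sum over the points between them contributes a factor of at most
\[
\sum_{j\ge0}\beta^j\psi^{*(j+1)}(g)\le\psi(g)\sum_{j\ge0}\sigma^j\le2\psi(g).
\]
The points after the last element contribute a factor of at most $\sum_{j\ge0}(\beta\Psi)^j\le e^{2\sigma}$.

Let $G_t$ be the distance from $t$ to the largest element of $\{0\}\cup A$ that is less than $t$. As $\psi$ is decreasing, summing over $S\cap A$ now gives
\begin{equation}\label{eq:product}
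\E[Z\mid\mathcal F]\le e^{2\sigma}\prod_{t\in A}\bigl(1+2\ell_t\psi(G_t)\bigr)\le e^{2\sigma}\prod_{t\in A}\left[160\Bigl(\frac n{G_t}\Bigr)^{5/4}\,\frac{M-1+\ell_t}M\right].
\end{equation}

\emph{Step 4: taking logarithms.} If $G_t\le g$, then either $t\le g$, or one of the $\lfloor g\rfloor$ times preceding $t$ is in $A$. Hence $\frac1n\sum_t\Pr[G_t\le g]\le g/n+gq$ for all real $g>0$, and
\[
\frac1n\sum_{t=1}^n\E\ln\frac n{G_t}\le\int_0^\infty(1+nq)e^{-x}\,dx=1+nq .
\]
The variable $G_t$ is independent of $\ell_t$. So Jensen's inequality and \eqref{eq:product} yield
\begin{equation}\label{eq:ElnZ}
\E\ln Z\le2\sigma+nq\Bigl(\ln160+\frac54(1+nq)\Bigr)+n\E_1\Bigl[\ln\frac{M-1+\ell}M;\text{strong}\Bigr].
\end{equation}
On the other hand, \eqref{eq:f} and $\E_0[\ell-1]=0$ give
\[
\E_1\ln\ell-\phi=\E_0\Bigl[(M-1+\ell)\ln\frac{M-1+\ell}M-(\ell-1)\Bigr].
\]
The expression in brackets is always nonnegative, because $x\ln x\ge x-1$. For strong outputs it is at least $\ell\ln\frac{M-1+\ell}M-\ell$. Therefore
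\begin{equation}\label{eq:Eln}
\E_1\ln\ell\ge\phi-q+\E_1\Bigl[\ln\frac{M-1+\ell}M;\text{strong}\Bigr].
\end{equation}
Substituting \eqref{eq:ElnZ} and \eqref{eq:Eln} into \eqref{eq:IZ}, we find that
\[
I(\gamma;\mathbf Y)\ge n\phi-2\sigma-nq\Bigl(1+\ln160+\frac54(1+nq)\Bigr).
\]
By \eqref{eq:q} and \eqref{eq:sigma}, we have $q\le16\delta$, $nq\le32$ and $\sigma\le n\delta/4$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A constrained sequence of length $N$ has at most $N/(d+1)$ pulses. The function $\iota$ is concave, and it is nondecreasing on $[0,\frac13]$ by Lemma~\ref{lem:phi}. This gives the first bound.

For the second, let $T$ be the number of pulses in $X^N$. Revealing $(T,\gamma_T)$ to the receiver costs at most $2\ln(N+1)$ nats, so we condition on its value. If $T=0$ or $\gamma_T=0$, the input is determined. Otherwise, $s=\gamma_T/T$ satisfies $0<s\le k-d$ and $T(d+1+s)\le N$.

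Choose any positive integer $L$, possibly depending on $s$, and put $n=\lceil L/s\rceil$. Reveal the integers
\[
c_j=\bigl\lfloor\gamma_{\min\{jn,T\}}/L\bigr\rfloor,\qquad0\le j\le\lceil T/n\rceil .
\]
They form a nondecreasing sequence that starts at $0$ and is bounded by $Ts/L$. The number of such sequences is at most $2^{\lceil T/n\rceil+Ts/L}\le2^{1+2Ts/L}$.

For $(j-1)n<t\le\min\{jn,T\}$, we have $Lc_{j-1}\le\gamma_t<L(c_j+1)$. The revealed sequence thus confines the pulses to a set $U$ with
\[
|U|\le TL+nL\sum_j(c_j-c_{j-1})\le T(L+ns)\le T(2L+s).
\]
By \eqref{eq:support}, the mutual information given the value of $(T,\gamma_T)$ is at most
\[
1+T\bigl(2s/L+\phi(2L+s)\bigr)\le1+N\,\frac{\phi(2L+s)+2s/L}{d+1+s}.
\]
Take the infimum over $L$ and the supremum over $s$, divide by $N$, and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\phi_*=\phi(M_*)$ and $\delta_*=\delta(M_*)$. We use Lemma~\ref{lem:phi} throughout. We first show that
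\begin{equation}\label{eq:twoside}
|C/F-1|\le K/\ln M_* .
\end{equation}

\emph{Upper bound.} If $M_*=d+1$, then $F=\iota(1/(d+1))\ge C$. Otherwise, $\mu\le M_*\delta_*\le2M_*$. Given $s$, take $L=M_*\lceil s/\mu\rceil$ in Theorem~\ref{thm:upper}. Then $s/L\le\delta_*\le2$, so
\[
\phi(2L+s)+\frac{2s}L\le\delta_*\ln(4L)+2\delta_*\le\phi_*\Bigl(1+\frac{4+\ln\lceil s/\mu\rceil}{\ln M_*}\Bigr).
\]
If $\mu=k-d$, then $\lceil s/\mu\rceil=1$. If not, then $\mu\ge d/\ln d$, and since $M_*\ge\max\{3,\mu/2\}$, we have $d+1\le K\mu\ln M_*$. In that case,
\[
\ln\lceil s/\mu\rceil\le\ln\Bigl(1+\frac{Ks\ln M_*}{d+1}\Bigr)\le K+\frac{s\ln M_*}{d+1}.
\]
In both cases, the numerator in Theorem~\ref{thm:upper} is at most $\phi_*\bigl(1+K/\ln M_*+s/(d+1)\bigr)$. Dividing by $d+1+s$ gives $C\le F(1+K/\ln M_*)$.

\emph{Lower bound.} By enlarging $K$, we may assume that $M_*$ is large. The integer $M'=M_*-1$ is at most $d$, and $M'\delta(M')<\mu$. We choose $m$ and $n$ as follows.
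\begin{itemize}
\item If $\mu\le M'$, take $m=\mu$, and let $n$ be the largest power of two with $M=mn\le M'$. Then $M\delta(M)\le M'\delta(M')<m$, so $n\delta(M)<1$.
\item If $\mu>M'$, take $n=1$ and $m=M=M'$. Then $n\delta(M)<2$.
\end{itemize}
In both cases Theorem~\ref{thm:lower} applies, with $m\le\mu$ and $M_*/4\le M\le M_*$. Moreover,
\[
\phi(M)\ge\delta_*\ln M\ge\phi_*\Bigl(1-\frac{\ln4}{\ln M_*}\Bigr),\qquad\frac m{d+1}\le\frac K{\ln(d+1)}\le\frac K{\ln M_*}.
\]
Hence $C\ge F(1-K/\ln M_*)$, which completes the proof of \eqref{eq:twoside}.

\emph{Constant factor.} By \eqref{eq:twoside}, we always have $C\le KF$, and we have $C\ge F/2$ once $M_*$ exceeds an absolute constant. For smaller $M_*$, apply Lemma~\ref{lem:block} with $n=w=1$ and $\gamma_1$ uniform on $\{0,1\}$. Keeping only the output $Y_{1,0}$, we get
\[
C\ge\frac{\iota(1/2)}{d+2}=\frac{\phi(2)}{2(d+2)}\ge\frac{\phi_*}{2(d+2)\log_2M_*}\ge\frac FK .
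\]

\emph{From $M_*$ to $\Theta$.} If $M_*\le d$, then \eqref{eq:Mstar} and $C_W<1$ give $M_*^2\ge\mu/C_W\ge\sqrt{\Theta-2}$. If $M_*=d+1$ and $C_W>(d+1)^{-8}$, then $\Theta\le2+M_*^9$. In both cases $\ln\Theta\le K\ln M_*$, and \eqref{eq:twoside} suffices.

It remains to treat the case $M_*=d+1$ and $C_W\le(d+1)^{-8}$, in which $C\le F=\iota(1/(d+1))$. Let $\tau$ be the total variation distance between $W_0$ and $W_1$. Pinsker's inequality gives $\tau^2/2\le\iota(1/2)\le C_W$. Put $r=\lceil\tau^{-1/2}\rceil$ and $n=d+r$, and let $\gamma_t=\min\{t,V\}$, where $V$ is uniform on $\{0,\ldots,d\}$.

List the $B=r(d+1)$ entries of $\mathbf Y$ with $t>d$ as $Y_1,\ldots,Y_B$, and let $X_1,\ldots,X_B$ be the corresponding inputs. Each $X_i$ equals $1$ with probability $1/(d+1)$, so $I(X_i;Y_i)=F$. The channel $W$ is a degraded version of the BEC with erasure probability $1-\tau$. Therefore
\[
I(Y_i;Y^{i-1})\le\tau I(X_i;Y^{i-1})\le\tau I(X^B;Y^B)\le\tau BF,
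\]
and
\[
I(\gamma;\mathbf Y)\ge I(X^B;Y^B)=BF-\sum_{i=1}^BI(Y_i;Y^{i-1})\ge BF(1-\tau B).
\]
Lemma~\ref{lem:block} with $w=d$ now gives
\[
\frac CF\ge1-\frac{d+1}r-\tau B\ge1-3(d+1)\sqrt\tau\ge1-4C_W^{1/8}.
\]
Finally, $\Theta\le2+C_W^{-9/8}$ in this case, so $C_W^{1/8}\le K/\ln\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
For the first claim, by Theorem~\ref{thm:main}, it suffices to show that $R\asymp\phi(\mu+1)/(d+1)$.

In \eqref{eq:R}, let $S=\sum_i\pi_i$. Since $\sum_i\pi_ia_i=1$ and $\iota$ is concave, the numerator is at most $S\iota(1/S)=\phi(S)$. Thus
\[
R\le\sup_{1\le S\le k-d+1}\frac{\phi(S)}{d+S},
\]
and for $k=\infty$ this is an equality. If $S\le\mu+1$, the fraction is at most $\phi(\mu+1)/(d+1)$. Larger values of $S$ occur only when $\mu=\lceil d/\ln d\rceil$, and then
\[
\frac{\phi(S)}{d+S}\le\delta(\mu+1)\frac{\ln(d+S)}{d+S}\le\delta(\mu+1)\frac{\ln(d+1)}{d+1}\le K\frac{\phi(\mu+1)}{d+1}.
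\]
In the other direction, take $S=\mu+1$ if $k=\infty$. If $k<\infty$, take $a_i=1/(\mu+1)$ for $d\le i<d+\mu$, and $a_{d+\mu}=1$. The numerator in \eqref{eq:R} is then $\phi(\mu+1)\bigl(1-(1+1/\mu)^{-\mu}\bigr)\ge\phi(\mu+1)/2$. In both cases the denominator is at most $d+1+\mu\le2(d+1)$. This proves the first claim.

For the second, Lemma~\ref{lem:phi} gives
\[
\phi(M_*)\le\phi(d+2)\le\phi(\mu+1)\frac{\ln(d+2)}{\ln(\mu+1)}
\]
for every $W$. For the BEC with $\eb=1/d$, \eqref{eq:phiBEC} gives $M_*\asymp d$, and hence $\phi(M_*)/\phi(\mu+1)\asymp\ln d/\ln(\mu+1)$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For $d\ge2$, the capacity of a $(d,k)$-RLL input-constrained binary-input DMC is determined by the function $\iota$ up to an absolute constant factor, and up to a factor $1+o(1)$ as $\min\{d,k-d\}/C_W\to\infty$. Up to constants, the DP bound evaluates the information per pulse at the resolution $\mu+1$ that a single run provides. The capacity evaluates it at the resolution $M_*$ that many correlated runs provide together.

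The constants in our proofs are large, so the results do not replace numerical bounds for small constraints at moderate noise. We have not determined the $O(1)$ term in Theorem~\ref{thm:BEC}. Nor do we know the supremum of $C/R$ over all BSCs and constraints, which by Theorem~\ref{thm:BSC} is finite and at least $4$.

\end{document}
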